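# Social Reasoning by Identity and Number: Counting Forms and Approximate Social Models for Conditions with Short Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

People react to a community in many ways, while a social logic program can only ask who does something and how many do. We show that these two questions suffice for every condition with short summaries.

Let $F$ be any total function of the states of $n$ agents, drawn from a finite set $\Sigma$. Suppose that every coalition can summarise its part of the input exactly in $s$ bits, and put $\lambda=\lceil\log(n|\Sigma|)\rceil$. No symmetry or algebraic structure is assumed. We prove that $F$ is determined by $O(s^4\lambda^3)$ adaptive calls for a volunteer, followed by one round of $O(s\lambda)$ counts. These bounds concern the number of questions, not local computing time.

Moreover, there is a fixed committee of $O(s^4\lambda^3)$ agents with the following property. However the agents react to the value of $F$, there is a profile in which each of them reacts to a view of the community that is correct outside the committee. This gives pure approximate equilibria in Lipschitz games whose players interact through $F$.

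Finally, consider a polynomial-time commutative monoid in which sums of exponentially many terms have polynomial length. We show that such sums of efficiently computable terms reduce deterministically to a single #SAT query.

## 1 Introduction

A person who adapts to a group seldom follows each of its members. She follows a digest, such as the winner of a vote, a price, or a date. Social Logic Programming (SOLP), introduced by Buccafurri and Caminiti (2008), offers two kinds of digest. A rule may depend on what a named agent does, or on how many agents do something.

Its authors motivate this choice by examples and note that other choices are conceivable. They also show that it is NP-hard to decide whether the agents' reactions can be reconciled in a *social model*. Two questions arise. How much is lost by allowing only identity and number? And how far can a community be from having a social model? Two examples suggest the answers.

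**Example 1.** Each guest of a party names the earliest day on which she can come, and pledges some money. The party takes place on the latest day named, and the guests who named that day pay for the hall. Everybody reacts to the day and to the amount available for the hall.

Any group of guests can summarise its part by the same two numbers. The condition is not a count, but it reduces to counts. We first find the day by bisection, repeatedly calling for somebody who needs a later one. We then count the binary digits of the pledges made for that day.

**Example 2.** Two families, each of odd size, are invited. Members of the first come exactly when most of the second come. Members of the second come exactly when most of the first stay at home. No outcome satisfies everybody.

Now set one member of each family aside, and let half of the others in each family come. The behaviour of every guest is then justified by a picture of the party that can be wrong only about those two people.

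Both arguments exploit arithmetic that is visible in the condition. We prove that the existence of short summaries alone forces such arithmetic to be present. With $s$ and $\lambda$ as in the abstract, the results are the following.

- Every total condition with $s$-bit summaries is evaluated by $O(s^4\lambda^3)$ calls and one round of $O(s\lambda)$ counts (Theorem 1). It can therefore be expressed in SOLP with $\mathrm{poly}(s,\lambda)$ distinct counting conditions, if the size of the agents' private rules is unrestricted (Theorem 2).
- If every agent has a reaction to each value of the condition, a social model exists up to mistakes about a fixed committee of $O(s^4\lambda^3)$ agents (Theorem 3). A committee of size $\Omega(\sqrt s)$ can be necessary (Proposition 1).
- The method is effective for polynomial-time commutative aggregates whose sums stay short. Exponential sums in them need only one #SAT query (Theorem 4).
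- Theorem 1 fails if calls and counts are replaced by a commutative aggregate, or if summaries are replaced by two-way conversations (Propositions 2 and 3).

The main idea is that a small committee can serve as a ledger. A change in the state of an outsider can be compensated by a change inside the committee, and these compensations add up like integer vectors.

Section 2 defines conditions and summaries. Section 3 gives the translation to counting, and Section 4 applies it to social models. Section 5 deals with complexity. Section 6 marks the limits of the approach by examples. Related work and conclusions follow in Sections 7 and 8. Three longer proofs and a list of symbols are placed at the end.

## 2 Collective Conditions and Their Summaries

The agents are $[n]=\{1,\dots,n\}$. Each has a state in a finite set $\Sigma$ with $|\Sigma|\ge2$, for instance an interpretation of its program. A *profile* is an element of $\Sigma^n$. We put $\lambda=\lceil\log(n|\Sigma|)\rceil$. Logarithms are binary, and $\|\cdot\|$ is the maximum norm.

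A *coalition* is a set $D\subseteq[n]$, and an *assignment* to $D$ is an element of $\Sigma^D$. The restriction of a profile $x$ to $D$ is $x_D$. Assignments to disjoint coalitions are joined by juxtaposition, and $\langle i,a\rangle$ assigns state $a$ to agent $i$.

**Definition 1.** A *collective condition* is a total function $F:\Sigma^n\to Y$. Two assignments $\alpha,\beta$ to the same coalition are *equivalent*, written $\alpha\approx\beta$, if $F(\alpha\gamma)=F(\beta\gamma)$ for every assignment $\gamma$ to the remaining agents. The *summary size* of $F$ is the least integer $s\ge1$ such that every coalition has at most $2^s$ equivalence classes.

Thus $s$ is the deterministic one-way communication complexity of $F$ under the worst partition of the agents. For every assignment $\gamma$ to any disjoint coalition,

$$\alpha\approx\beta\quad\Longrightarrow\quad\alpha\gamma\approx\beta\gamma. \tag{1}$$

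**Definition 2.** Let $\varphi\subseteq[n]\times\Sigma$, and let $x$ be the actual profile. A *count* of $\varphi$ returns the number of agents $i$ with $(i,x_i)\in\varphi$. A *call* for $\varphi$ returns an arbitrary pair $(i,x_i)\in\varphi$, or "nobody" if there is none.

A call can be simulated by $\lambda+1$ adaptive counts, by halving $\varphi$. Except in Section 5, procedures know $F$ and are charged only for their questions.

We use four classical facts.

- **(St)** Vectors in $\mathbb R^k$ of norm at most $\rho$ and with sum $\delta$ can be ordered so that all partial sums have norm at most $2\rho k+\|\delta\|$. The Steinitz lemma gives the bound $\rho k$ when $\delta=0$ (Grinberg and Sevast'yanov 1980). The general case follows by subtracting the mean.
- **(SF)** Let the sets $S_i\subseteq\mathbb R^k$ be finite, nonempty and of diameter at most 2. Every point of $\sum_i\operatorname{conv}S_i$ is within distance $2k$ of $\sum_iS_i$. This follows from the Shapley–Folkman lemma (Starr 1969).
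- **(Ka)** A correspondence from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point if it has a closed graph and nonempty convex values (Kakutani 1941).
- **(Au)** A compact convex set of dimension at most $k$, symmetric about the origin, contains $k$ points of which all its points are combinations with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule.

## 3 Translation to Counting

We first define the target of the translation.

**Definition 3.** A *counting form* of dimension $k$ for $F$ consists of

- a *committee* $H\subseteq[n]$;
- for each $i\notin H$, a nonempty set $T_i\subseteq\Sigma$ and a *code* $c_i:T_i\to\{-1,0,1\}^k$;
- assignments $\Pi(\delta)$ to $H$, for all $\delta\in\mathbb Z^k$ with $\|\delta\|\le4k$.

Write $c(y)=\sum_{i\notin H}c_i(y_i)$. For all $y,y'\in\prod_{i\notin H}T_i$ with $\|c(y)-c(y')\|\le4k$, we require

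$$F\big(\Pi(0)\,y\big)=F\big(\Pi(c(y)-c(y'))\,y'\big). \tag{2}$$

The form *fits* $x$ if $x_H=\Pi(0)$ and $x_i\in T_i$ for all $i\notin H$.

Equation (2) says two things. When the committee is in state $\Pi(0)$, the outsiders matter only through the sum of their codes. In addition, the committee can make up for a small error in that sum.

The construction has two ingredients. The first is a supply of small groups that can compensate for changes made by others. An agent is *known* once a call has returned it, and *silent* before that. For each silent agent we maintain a set $T_i$ containing $x_i$, initially $\Sigma$.

**Definition 4.** A *change* is a triple $(i,a,a')\in[n]\times\Sigma^2$. An assignment $\alpha$ to a coalition not containing $i$ *absorbs* it if $\alpha\langle i,a\rangle\approx\beta\langle i,a'\rangle$ for some assignment $\beta$ to that coalition.

**Lemma 1.** *With $O(s^2\lambda)$ calls, a deterministic procedure can shrink the sets $T_i$, keeping $x_i\in T_i$, so that the following holds. If $P$ is the set of newly known agents, then $x_P$ absorbs every change $(i,a,a')$ with $i$ still silent and $a,a'\in T_i$.*

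*Proof.* See the Appendix. ∎

We call such a set $P$ a *pool*. The second ingredient expresses all changes in terms of a few reference changes.

**Lemma 2.** *Let $A$ be a coalition, and fix $o_i\in T_i$ for each $i\in A$. There are a set $R\subseteq A$ of at most $2s\lambda$ agents and a set $B$ of at most $4s\lambda$ pairs $(i,a)$, with $i\in R$ and $a\in T_i$, having the following property. For all $j\in A\setminus R$ and $a\in T_j$, there are assignments $u,v$ to $R$, using only pairs in $B$, such that*

$$u\langle j,a\rangle\approx v\langle j,o_j\rangle. \tag{3}$$

*Proof.* Let $E=\{(j,a):j\in A,\ a\in T_j\setminus\{o_j\}\}$. Say that a list of pairs from $E$ *covers* $(j,a)$ in either of two cases:

- $j$ is the agent of a listed pair;
- (3) holds for assignments $u,v$ that give each listed agent $i$ either $o_i$ or a state listed with $i$.

By (1), extending a list preserves covering.

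In any list, at most $s$ entries are not covered by the remaining entries. Indeed, $s+1$ such entries $(i,a)$ would have distinct agents. Giving each of these agents either $o_i$ or $a$ yields $2^{s+1}$ assignments, two of which are equivalent. An entry on which those two differ is covered by the others, a contradiction.

Now draw $2s+1$ entries independently and uniformly from a nonempty set $E'\subseteq E$. By symmetry, the last is left uncovered by the first $2s$ with probability at most $s/(2s+1)$. Hence some $2s$ entries cover more than half of $E'$. Since $|E|\le2^\lambda$, at most $\lambda$ repetitions give a list covering $E$.

Let $R$ be the set of its agents. Let $B$ consist of its entries and the pairs $(i,o_i)$ with $i\in R$. For $a=o_j$, take $u=v$. ∎

We can now state the first main result.

**Theorem 1.** *Let $F$ have summary size at most $s$. On every profile $x$, a deterministic procedure making $O(s^4\lambda^3)$ calls finds a counting form of dimension $k=4s\lambda$ that fits $x$. Its committee consists of the agents returned by the calls. After that, $2k$ simultaneous counts determine $F(x)$.*

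*Proof.* Put $m=8k+2$. Apply Lemma 1 a total of $2mk$ times, obtaining disjoint pools. Let $A$ be the set of agents still silent. The sets $T_i$ only shrink, so every pool absorbs every change $(i,a,a')$ with $i\in A$ and $a,a'\in T_i$.

Choose any $o_i\in T_i$ and apply Lemma 2 to $A$. Learn $x_R$ by calling for $\{i\}\times\Sigma$ for each $i\in R$. Let $H$ be the union of $R$ and the pools. The number of calls is $O(mk\cdot s^2\lambda)=O(s^4\lambda^3)$.

*(The ledger.)* To each $b=(i,a)\in B$ allot $m$ *upper* and $m$ *lower* pools. For each allotted pool $P$, choose $\beta_P$ such that

$$
\begin{aligned}
x_P\langle i,x_i\rangle&\approx\beta_P\langle i,a\rangle &&\text{if $P$ is upper},\\
x_P\langle i,a\rangle&\approx\beta_P\langle i,x_i\rangle &&\text{if $P$ is lower}.
\end{aligned}
$$

For $z\in\mathbb Z^B$ with $\|z\|\le m$, define an assignment $\Lambda(z)$ to the union of the pools. If $z_b>0$, the first $z_b$ upper pools of $b$ take their states $\beta_P$. If $z_b<0$, the first $-z_b$ lower pools of $b$ do so. All other pools keep $x_P$. Put $\Pi(z)=\Lambda(z)x_R$, so that $\Pi(0)=x_H$.

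Let $e_b$ be the unit vector of $b=(i,a)$. Whenever both sides are defined,

$$\Lambda(z)\langle i,x_i\rangle\approx\Lambda(z+e_b)\langle i,a\rangle.$$

For $z_b\ge0$ this uses the next upper pool. For $z_b<0$ it restores the last altered lower pool.

Let $u$ be an assignment to $R$ using only pairs in $B$, and let $\chi(u)\in\{0,1\}^B$ indicate those pairs. Changing the agents of $R$ one at a time gives

$$\Pi(z)\approx\Lambda(z+\chi(u))\,u\qquad\text{for }\|z\|\le m-1. \tag{4}$$

*(The codes.)* For $j\notin H$ and $a\in T_j$, fix $u,v$ as in (3) and set $c_j(a)=\chi(u)-\chi(v)$. If $\|z\|\le8k$, then (4), (3) and (4) again give

$$
\begin{aligned}
\Pi(z)\langle j,a\rangle
&\approx\Lambda(z+\chi(u))\,u\langle j,a\rangle\\
&\approx\Lambda(z+\chi(u))\,v\langle j,o_j\rangle\\
&\approx\Pi(z+c_j(a))\langle j,o_j\rangle .
\end{aligned}
$$

Consequently, if $z$ and $z'=z+c_j(a)-c_j(a')$ both have norm at most $8k$, then

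$$\Pi(z)\langle j,a\rangle\approx\Pi(z')\langle j,a'\rangle. \tag{5}$$

*(The order of the changes.)* Take $y,y'$ as in Definition 3. The vectors $c_j(y_j)-c_j(y'_j)$ have norm at most 2, and their sum $\delta$ has norm at most $4k$. By (St), they can be ordered so that every partial sum has norm at most $8k$.

Change the outsiders from $y$ to $y'$ in that order, applying (5) at each step. We obtain $\Pi(0)y\approx\Pi(\delta)y'$, which is (2). If $|B|<k$, pad the codes with zeros and let $\Pi$ ignore the extra coordinates.

Finally, for each coordinate, count the outsiders whose code is $1$ and those whose code is $-1$. This gives their code sum. Choose any $y\in\prod T_i$ with that sum. By (2), $F(x)=F(\Pi(0)y)$. ∎

It follows that short summaries exist exactly when they can be obtained by counting.

**Corollary 1.** *Let $F$ have summary size $s$. Let $q\ge1$ be the least integer such that, for every coalition $D$, the class of $x_D$ can be determined by $q$ adaptive counts among the members of $D$. Then $s\le q\lceil\log(n+1)\rceil$ and $q=O(s^4\lambda^4)$.*

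*Proof.* The answers to the counts form a summary. Conversely, by (1), the map sending $x_D$ to its class is a collective condition on $D$ of summary size at most $s$. Apply Theorem 1 and simulate the calls. ∎

We now return to logic programs and recall the fragment of SOLP that is needed. Each agent has a ground program with ordinary rules and *tolerance rules* $\mathit{okay}(p)\leftarrow\mathit{body}$. A body may contain the *cardinal condition* $[l,n-1]\{p\}$ or its negation. This condition is true when at least $l$ other agents hold $p$.

An interpretation is a *fixpoint* if each agent holds the heads of all its ordinary rules with true body, and every further atom it holds has a tolerance rule with true body. A *social model* is a fixpoint that remains one when all social conditions are deleted from the rules.

**Theorem 2.** *Let $F$ have summary size at most $s$. There are finite SOLP programs $\mathcal P_1,\dots,\mathcal P_n$, using $\mathrm{poly}(s,\lambda)$ distinct cardinal conditions and no other social conditions, with the following property. For every profile $x$, after the fact $\mathit{state}(x_i)$ is added to each $\mathcal P_i$, a social model exists. In every social model, each agent holds $\mathit{value}(F(x))$ and no other $\mathit{value}$ atom.*

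*Proof.* By Theorem 1, $F$ is evaluated by $t=\mathrm{poly}(s,\lambda)$ adaptive counts. Each agent guesses the binary digits of all $t$ answers, using tolerance rules with empty body. Acyclic ordinary rules derive from this guess the output of the procedure. They also determine whether the agent contributes to the $j$-th count, as specified by the first $j-1$ guessed answers. A contributor must guess exactly one of the atoms $p_{j,h}$, $0\le h\le\lfloor\log n\rfloor$. Any other agent holds none of them.

We impose two kinds of requirement.

- Each digit atom is held by everybody or by nobody.
- The atom $p_{j,h}$ is held by exactly $2^h$ agents if digit $h$ of answer $j$ is 1, and by nobody otherwise.

By induction on $j$, these requirements can be met exactly when all guessed answers are correct.

After an agent's own contribution is subtracted, each requirement splits into cases of the form "if my literals $\gamma$ are true, exactly $l$ others hold $p$". With a fresh atom $w$, this is enforced by

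$$
\begin{aligned}
\mathit{okay}(w)&\leftarrow[l,n-1]\{p\},\ \mathit{not}\ [l+1,n-1]\{p\}\\
\mathit{fail}&\leftarrow\gamma,\ \mathit{not}\ w,\ \mathit{not}\ \mathit{fail}.
\end{aligned}
$$

For $l=n-1$, omit the negated condition. For $l\notin\{0,\dots,n-1\}$, omit the first rule. Local constraints are enforced by similar $\mathit{fail}$ rules.

This uses $O(t\log(n+1))$ distinct conditions. They occur only in tolerance rules, so deleting them preserves every fixpoint. Hence all fixpoints are social models. ∎

## 4 Social Models and Approximate Equilibria

Suppose that the social conditions in all programs are tests on the value of one collective condition $F$. Several conditions can be combined into one, and the summary size of the combination is at most the sum of theirs. Suppose also that, for each value $\sigma$, the program of agent $i$ has an admissible state $b_i(\sigma)$. We call the functions $b_i:Y\to\Sigma$ *reactions*.

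A profile with $x_i=b_i(F(x))$ for all $i$ is then a social model. Example 2 shows that none need exist, so we relax the notion.

**Definition 5.** A profile $x$ is a *social model modulo* $H\subseteq[n]$ if, for every agent $i$, there is a profile $y$ that agrees with $x$ outside $H$ and satisfies $x_i=b_i(F(y))$.

**Theorem 3.** *Let $F$ have summary size at most $s$. There is a committee $H$ of $O(s^4\lambda^3)$ agents, depending only on $F$, such that every choice of reactions has a social model modulo $H$.*

*Proof.* Run the procedure of Theorem 1 while inventing the profile. If a call for $\varphi$ is made and $\varphi$ contains a pair whose agent is silent, return that pair and fix that agent's state accordingly. Otherwise answer truthfully from the states already fixed.

These answers are correct for every completion of the fixed states. The resulting counting form fits all those completions, so $T_i=\Sigma$ for every $i\notin H$.

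Let $K=\sum_{i\notin H}\operatorname{conv}c_i(\Sigma)\subseteq\mathbb R^k$. For $\xi\in K$, let $N(\xi)$ be the set of assignments $y$ to the outsiders with $\|c(y)-\xi\|\le2k$. This set is nonempty by (SF). Given the reactions, define

$$\Gamma(\xi)=\sum_{i\notin H}\operatorname{conv}\big\{c_i\big(b_i(F(\Pi(0)y))\big):y\in N(\xi)\big\}\subseteq K.$$

The values of $\Gamma$ are nonempty, compact and convex. There are finitely many assignments, so $N(\xi')\subseteq N(\xi)$ for all $\xi'$ sufficiently close to $\xi$. Thus $\Gamma$ has a closed graph, and (Ka) gives a point $\xi\in\Gamma(\xi)$.

By (SF), we can choose $y^i\in N(\xi)$ for each $i\notin H$ so that the states

$$\bar x_i=b_i(F(\Pi(0)y^i))$$

satisfy $\|c(\bar x)-\xi\|\le2k$. Then $\delta^i=c(y^i)-c(\bar x)$ has norm at most $4k$, and (2) gives

$$\bar x_i=b_i\big(F(\Pi(\delta^i)\,\bar x)\big).$$

Extend $\bar x$ to a profile by giving each $i\in H$ the state $b_i(F(\Pi(0)\bar x))$. Every agent now reacts to a profile that equals $\bar x$ outside $H$. ∎

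When individuals have little influence on each other's payoffs, mistakes about a small committee cost little.

**Corollary 2.** *Consider a game in which player $i$ receives $u_i(x_i,F(x))$, where $F$ has summary size at most $s$. Suppose that*

$$|u_i(a,F(x))-u_i(a,F(y))|\le\varepsilon$$

*for all $i$ and $a$ whenever $x,y$ differ in one coordinate. Then there is a pure profile from which no player gains more than $O(\varepsilon s^4\lambda^3)$ by deviating.*

*Proof.* Let $b_i(\sigma)$ maximise $u_i(\cdot,\sigma)$, and take $x$ from Theorem 3. The state $x_i$ is optimal against $F(y)$ for some $y$ within Hamming distance $|H|$ of $x$. This $y$ is within distance $|H|+1$ of any deviation by $i$. The gain is therefore at most $(2|H|+1)\varepsilon$. ∎

It would not suffice to assume that $F$ has few values. The next result shows this, and also that a committee of size $\Omega(\sqrt s)$ can be necessary.

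**Proposition 1.** *For every $n$ there are a condition with $|\Sigma|=|Y|=100n$ and summary size $O(n)$, and reactions to it, such that a social model modulo $H$ exists only if $|H|\ge\sqrt n/8$.*

*Proof.* Let $\Sigma=Y=[100n]$. Let $Q$ be a skew-symmetric matrix of order $100n$ with independent random signs above the diagonal.

Fix a histogram $\nu\in\mathbb N^{100n}$ with sum $n$. At least $99n$ indices $\sigma$ have $\nu_\sigma=0$, and the corresponding sums $(Q\nu)_\sigma$ are independent. By the Paley–Zygmund inequality and symmetry, each is at least $\|\nu\|_2/2\ge\sqrt n/2$ with probability at least $3/32$. There are at most $(101e)^n$ histograms, and $101e\,(29/32)^{99}<1$. We can therefore fix $Q$ such that $\max_\sigma(Q\nu)_\sigma\ge\sqrt n/2$ for every $\nu$.

Let $F(x)$ be the first index attaining this maximum for the histogram of $x$, and let $b_i(\sigma)=\sigma$. Histograms are summaries of $O(n)$ bits.

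Let $x$ be a social model modulo $H$, with histogram $\nu$. Changing one agent alters each entry of $Q\nu$ by at most 2. Hence $(Q\nu)_{x_i}\ge\sqrt n/2-4|H|$ for every $i$. Summing over $i$ gives

$$0=\nu^{\mathsf T}Q\nu\ge n\big(\sqrt n/2-4|H|\big).\qquad∎$$

## 5 Complexity Results

So far we have ignored computing time. The ledger also gives an effective result when summaries are merged by a polynomial-time commutative and associative operation.

**Definition 6.** An *efficient aggregate* assigns to each string $z$ a commutative monoid $(M_z,+,0)$, whose elements are strings, and values $g_z(y)\in M_z$ for $y\in\{0,1\}^\ell$. Here $\ell\ge1$ is a polynomial in $|z|$. We require that

1. given $z$, both $0$ and $+$ are computable in polynomial time;
2. $g_z(y)$ is computable in polynomial time with an oracle from the polynomial hierarchy PH;
3. every sum of $N\ge1$ such values, with repetitions allowed, has length polynomial in $|z|+\log N$.

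For a fixed efficient aggregate, consider the following problem.

PROBLEM SUM (evaluation of an aggregate):

**Instance:** A string $z$.

**Question:** What is $\sum_{y\in\{0,1\}^\ell}g_z(y)$?

Adding the terms one by one takes polynomial space. In fact ordinary counting is the hardest case.

**Theorem 4.** *For every efficient aggregate, SUM is solvable in deterministic polynomial time with a single #SAT query.*

*Proof.* See the Appendix. ∎

The monoid need not be cancellative or finitely generated, and it may depend on the instance. The theorem covers algebraic model counting (Kimmig et al. 2017) whenever the semiring's addition and the weights of models satisfy Definition 6. Under the same assumptions it covers sums over the answer sets of a ground disjunctive program and over the social models of a ground SOLP collection. Both kinds of model can be recognised in PH, and other interpretations can be given the value $0$.

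## 6 Knowledge Representation with Calls and Counts

The condition of Example 1 is a sum in a commutative monoid. One might expect this of every condition with short summaries. The first example below shows that calls and counts can be exponentially more economical.

**Example 3 (Seating).** There are $t\ge2$ tables with $t$ assigned seats each, so $n=t^2$. Every guest is present (1) or absent (0). If exactly one table has an absentee, $F$ is the number of the first occupied seat at that table, or 0 if the table is empty. Otherwise $F=\bot$.

**Proposition 2.** *The seating condition has summary size $O(\log n)$. If it can be written as $f(\sum_i g_i(x_i))$, with maps $g_i$ into a commutative monoid $M$, then $|M|\ge2^{\sqrt n-1}$.*

*Proof.* A coalition reports whether it has absentees at no table, at one table, or at several. In the second case it also reports that table and its own first occupied seat there, if any. Equal reports imply equivalence.

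Suppose $|M|<2^{t-1}$. Let $U_r$ be the contribution of table $r$ when it is full. Two different sets of full tables have the same sum. Choose $r$ in exactly one of these sets. Then $C=\sum_{r'\ne r}U_{r'}$ can be written as $U_r+C'$.

Two different attendance patterns at table $r$, both with the last seat empty, have the same sum. Write this equality as $e+\alpha=e+\beta$, where $e$ is the contribution of the seats occupied in both. Since $e$ is a summand of $U_r$, and hence of $C$, we have $C+\alpha=C+\beta$.

Now vacate those common seats in both patterns, and fill all the other tables. The two profiles have the same sum. Their sets of occupied seats at table $r$ are distinct and disjoint, so their values of $F$ differ, a contradiction. ∎

Any $q$ counts fixed in advance form a sum in $\mathbb Z_{n+1}^q$. The calls in Theorem 1 therefore cannot be dropped. The next example shows that summaries cannot be replaced by conversations.

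**Example 4 (Platforms).** Let $n$ be a power of two and $\Sigma=\{-1,1\}$. The rows $w$ of a Hadamard matrix of order $n$ are *platforms*, each recommending a vote to every agent. Let $F(x)=1$ if $|w\cdot x|\le n/2$ for all platforms, and $F(x)=0$ otherwise.

**Proposition 3.** *Every coalition and its complement can evaluate the platform condition deterministically in two exchanges of $O(\log n)$ bits. Every deterministic evaluation by adaptive calls and counts needs $n^{\Omega(1)}$ questions.*

*Proof.* See the Appendix. ∎

## 7 Related Work

*Summaries and Communication* – In voting theory, summaries of subelectorates are studied under the name of compilation complexity (Chevaleyre et al. 2009; Xia and Conitzer 2010). The closest structural result is due to Szegedy (1993). He characterised the families of Boolean functions with bounded communication under every partition by programs over finite commutative monoids. We consider polylogarithmic communication and ask for polynomial losses. Proposition 2 shows that the monoid description then fails, even for one-way communication. Theorem 1 gives a replacement in the one-way case, and Proposition 3 shows that it does not extend to the two-way case. For functions composed with XOR or AND, protocols were related to decision trees by Hatami et al. (2018) and Knop et al. (2021).

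*Streams and Aggregates* – Feldman et al. (2010) converted deterministic streaming algorithms for total symmetric functions into algorithms that merge summaries along any tree. Their summaries need not be counts. Ganguly (2008) and Li et al. (2014) obtained linear sketches from algorithms that support deletions on sufficiently long streams. Kallaugher and Price (2020) showed limits of that equivalence. Our setting has neither deletions nor symmetry.

*Large Games* – Combining a fixed point with Shapley–Folkman rounding is the classical way to obtain approximate equilibria (Starr 1969; Rashid 1983), and the proof of Theorem 3 follows it. Pure approximate equilibria are known for anonymous games (Daskalakis and Papadimitriou 2007), for a real-valued summary of bounded influence (Kearns and Mansour 2002), and for linear aggregates of several dimensions (Cummings et al. 2015). For general $\varepsilon$-Lipschitz games, Azrieli and Shmaya (2013) obtained error $O(\varepsilon\sqrt{n\lambda})$ and showed that growth as $\sqrt n$ is unavoidable. Proposition 1 is a random-matrix argument in the spirit of theirs. In Corollary 2 the aggregate has no prescribed form, and the error is $\varepsilon$ times a polylogarithm of $n$ whenever $s$ and $\log|\Sigma|$ are polylogarithmic.

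*Semiring Reasoning* – Eiter and Kiesel (2023) developed the complexity theory of sums over semirings. They obtain polynomial space under encoding assumptions like those of Definition 6, and reductions to #P under further algebraic assumptions. Theorem 4 needs only the additive monoid.

*Techniques* – Several ingredients are borrowed. The pigeonhole argument on subset sums appears in Eisenbrand and Shmonin (2006). The sampling argument that leaves one entry out is familiar from Clarkson (1995). Keeping a computation inside a small box by the Steinitz lemma follows Eisenbrand and Weismantel (2018). The contribution here is the construction of an additive ledger from an equivalence relation on which no addition is given.

## 8 Conclusions and Future Work

For total conditions with exact short summaries, identity and number suffice up to a polynomial in $s$ and $\lambda$. The same structure confines the failure of social models to mistakes about a small committee.

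We have not optimised the exponents. The committee size lies between $\Omega(\sqrt s)$ and $O(s^4\lambda^3)$, and we do not know whether it must depend on $n$. It would also be interesting to know whether short conversations can always be replaced by counts when random sampling is allowed.

## References

Azrieli, Y. and Shmaya, E. 2013. Lipschitz games. *Mathematics of Operations Research 38*, 350–357.

Buccafurri, F. and Caminiti, G. 2008. Logic programming with social features. *Theory and Practice of Logic Programming 8*. arXiv:0805.3518.

Chevaleyre, Y., Lang, J., Maudet, N. and Ravilly-Abadie, G. 2009. Compiling the votes of a subelectorate. In *IJCAI*.

Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

Cummings, R., Kearns, M., Roth, A. and Wu, Z. S. 2015. Privacy and truthful equilibrium selection for aggregative games. In *WINE*.

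Daskalakis, C. and Papadimitriou, C. 2007. Computing equilibria in anonymous games. In *FOCS*.

Eisenbrand, F. and Shmonin, G. 2006. Carathéodory bounds for integer cones. *Operations Research Letters 34*, 564–568.

Eisenbrand, F. and Weismantel, R. 2018. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In *SODA*.

Eiter, T. and Kiesel, R. 2023. Semiring reasoning frameworks in AI and their computational complexity. *Journal of Artificial Intelligence Research 77*, 207–293.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C. and Svitkina, Z. 2010. On distributing symmetric streaming computations. *ACM Transactions on Algorithms 6*. Preliminary version: arXiv:cs/0611108.

Ganguly, S. 2008. Lower bounds on frequency estimation of data streams. In *CSR*.

Grinberg, V. and Sevast'yanov, S. 1980. Value of the Steinitz constant. *Functional Analysis and Its Applications 14*, 125–126.

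Hatami, H., Hosseini, K. and Lovett, S. 2018. Structure of protocols for XOR functions. *SIAM Journal on Computing 47*, 208–217.

Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal 8*, 457–459.

Kallaugher, J. and Price, E. 2020. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*.

Kearns, M. and Mansour, Y. 2002. Efficient Nash computation in large population games with bounded influence. In *UAI*.

Kimmig, A., Van den Broeck, G. and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic 22*, 46–62.

Knop, A., Lovett, S., McGuire, S. and Yuan, W. 2021. Log-rank and lifting for AND-functions. In *STOC*. arXiv:2010.08994.

Li, Y., Nguyen, H. and Woodruff, D. 2014. Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

Rashid, S. 1983. Equilibrium points of non-atomic games: asymptotic results. *Economics Letters 12*, 7–10.

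Starr, R. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica 37*, 25–38.

Stockmeyer, L. 1985. On approximation algorithms for #P. *SIAM Journal on Computing 14*, 849–861.

Szegedy, M. 1993. Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. *Journal of Computer and System Sciences 47*, 405–423.

Toda, S. and Watanabe, O. 1992. Polynomial-time 1-Turing reductions from #PH to #P. *Theoretical Computer Science 100*, 205–221.

Xia, L. and Conitzer, V. 2010. Compilation complexity of common voting rules. In *AAAI*.

## Appendix

### Proof of Lemma 1

Start with $P=\emptyset$. Let $U$ be the set of changes $(i,a,a')$ such that $i$ is silent, $a\ne a'$ belong to $T_i$, and $x_P$ fails to absorb the change or fails to absorb its reverse $(i,a',a)$. The set $U$ is closed under reversal. By (1), it cannot gain elements when $P$ grows or the sets $T_i$ shrink.

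Put $d=8s$. We describe a phase of at most $d$ calls that removes at least a fraction $1/(2d+1)$ of $U$. Since $|U|\le2^{2\lambda}$, after $O(s\lambda)$ phases $U$ is empty, as required. Within a phase, $U$ denotes the set at its start.

*(A random list settles most changes.)* Call $a$ the *initial state* of $(i,a,a')$. Say that a list of changes *settles* a change $e$ in either of two cases:

- the agent of $e$ occurs in the list;
- the initial states of some sublist with distinct agents absorb $e$.

Draw $e_0,\dots,e_d$ independently and uniformly from $U$. Condition on the agent and the unordered pair of states of each entry. The orientations remain independent fair coins.

Let $J$ index the entries whose agent occurs only once. Their initial states form an assignment $\alpha$, uniformly distributed in a cube of dimension $|J|$. The relation $\approx$ divides this cube into at most $2^s$ classes. A class of probability $p$ is constant on at most $\log(1/p)$ coordinates. Hence the expected number of coordinates on which the class of $\alpha$ is constant is at most the entropy of the partition, and so at most $s$.

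If that class is not constant at $t\in J$, the other initial states in $J$ absorb $e_t$. Entries outside $J$ are settled by definition. Thus, in expectation, at most $s$ entries are not settled by the others. By symmetry, $e_1,\dots,e_d$ fail to settle $e_0$ with probability at most $s/(d+1)$.

Let $g(e_1,\dots,e_d)$ be the fraction of $e\in U$ such that the list fails to settle $e$ or fails to settle its reverse. Then

$$\mathbb E g\le\frac{2s}{d+1}<\frac14.$$

*(Obtaining a good list by calls.)* Suppose $e_1,\dots,e_{t-1}$ have been chosen. Let $U'$ consist of the choices of $e_t$ that increase the conditional expectation of $g$ by a factor of at most $1+1/(2d)$. By Markov's inequality, $|U'|\ge|U|/(2d+1)$. Call for

$$\varphi=\{(i,a):(i,a,a')\in U'\text{ for some }a'\}.$$

If the answer is "nobody", delete $a$ from $T_i$ for every $(i,a)\in\varphi$ with $i$ silent, and end the phase. Every change in $U'$ has now lost its initial state or has a known agent, so it leaves $U$.

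If the answer is $(i,x_i)$, add $i$ to $P$ and choose $e_t\in U'$ with agent $i$ and initial state $x_i$.

After $d$ successful calls we have $g\le(1+1/(2d))^d/4<1/2$. All initial states in the list are actual states of members of $P$. Therefore more than half of the changes in $U$ now have a known agent or are absorbed by $x_P$ in both directions. ∎

### Proof of Theorem 4

Let #PH be the class of functions counting the polynomial-length witnesses of a PH predicate. We use two results.

- Every #PH function is computable in polynomial time with one #P query, hence with one #SAT query (Toda and Watanabe 1992).
- For every #PH function $W$ and inverse polynomial $\eta$, there is $\widetilde W\in\mathrm{FP}^{\mathrm{PH}}$ with $W\le\widetilde W\le(1+\eta)W$ (Stockmeyer 1985, relativised).

Fix $z$, and regard each $y\in\{0,1\}^\ell$ as an agent with value $g(y)$. The sums $g(U)$ over sets $U$ of agents take at most $2^s$ values, for some $s$ polynomial in $|z|$. Put $k=2s\ell$ and $m=3k+1$.

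*(1. A committee.)* A set $P$ of agents *spans* $t\in M_z$ if $t+g(U)=g(V)$ for some $U,V\subseteq P$. Among $s+1$ distinct agents, two different subsets have the same sum, so the value of some agent is spanned by the others. As in Lemma 2, every set of agents therefore has a subset of size at most $k$ that spans all its values.

Choose $mk$ disjoint pools in succession, each of size at most $k$ and each spanning the values of all agents outside the earlier pools. Let $H$ be their union. If a pool $P$ spans $t$, then

$$g(P)=t+g(U)+g(P\setminus V).$$

Choose at most $k$ outsiders spanning the values of all outsiders. Let $B=(b_1,\dots,b_k)$ list their values, padded with zeros. For $u\in\mathbb N^k$, write $u\cdot B=\sum_ju_jb_j$. Allotting $m$ pools to each $b_j$ gives

$$g(H)=r+(m\mathbf1)\cdot B, \tag{6}$$

where $r$ is a sum of at most $2|H|$ values. Every outsider $y$ has a code $c(y)=v-u$ with $u,v\in\{0,1\}^k$ and

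$$g(y)+u\cdot B=v\cdot B. \tag{7}$$

Represent $H$, $B$ and $r$ by lists of agents. These lists have polynomial length. Both (6) and the existence of codes for all outsiders are PH conditions. Thus the first valid lists, and then the first code of any given outsider, are computable in $\mathrm{FP}^{\mathrm{PH}}$. Put $C=\sum_{y\notin H}c(y)$.

*(2. An identity.)* Let $G$ be a set of outsiders with multiplicities $\nu_y\in\mathbb N$. Suppose $\delta=C-\sum_{y\in G}\nu_yc(y)$ has norm at most $k$. We claim that

$$\sum_yg(y)=r+(m\mathbf1+\delta)\cdot B+\sum_{y\in G}\nu_yg(y). \tag{8}$$

Use (St) to order the vectors $c(y)$ for $y\notin H$, together with $\nu_y$ copies of $-c(y)$ for $y\in G$, so that all partial sums have norm at most $3k$. A walk starting at $m\mathbf1$ with these steps keeps every coordinate at least 1.

For $w\ge\mathbf1$, equation (7) gives $g(y)+w\cdot B=(w+c(y))\cdot B$. Read this equation from left to right at each step $c(y)$, and from right to left at each step $-c(y)$. Together with (6), this proves (8) without any cancellation.

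*(3. A small set $G$.)* We next find, in $\mathrm{FP}^{\mathrm{PH}}$ and without knowing $C$, a small set $G$ whose codes generate a real cone containing $C$.

By Cramer's rule, every cone generated by vectors in $\{-1,0,1\}^k$ is an intersection of halfspaces $\theta\cdot\xi\ge0$ whose normals are integer vectors of a fixed polynomial bit length. For such $\theta$, put

$$W^\pm(\theta)=\sum_{y\notin H}\max\{0,\pm\theta\cdot c(y)\}.$$

These are #PH functions, and $\theta\cdot C=W^+-W^-$. Take approximations $\widetilde W^\pm$ with $\eta=1/(2k)$.

Call a set $G$ of at most $2k^2$ outsiders *safe* if $\widetilde W^+(\theta)\ge(1+\eta)\widetilde W^-(\theta)$ for every such $\theta$ that is nonnegative on the codes of $G$. Safety is a PH condition. It implies $W^+\ge W^-$ for those $\theta$, so $C$ lies in the cone generated by the codes of a safe set.

To see that a safe set exists, apply (Au) to

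$$Z=\Big\{\sum_{y\notin H}\tau_yc(y):|\tau_y|\le1\Big\},$$

obtaining $p_1,\dots,p_k\in Z$. Each vector $C\pm p_j$ is a nonnegative combination of codes, hence of at most $k$ codes by Carathéodory's theorem. Let $G$ collect the agents used. If $\theta$ is nonnegative on their codes, then $|\theta\cdot p_j|\le\theta\cdot C$ for all $j$. Therefore

$$W^++W^-=\max_{p\in Z}\theta\cdot p\le k(W^+-W^-).$$

It follows that $W^+\ge(1+2/k)W^-\ge(1+\eta)^2W^-$, so $G$ is safe. We take the first safe set.

*(4. The query.)* The values $r$ and $B$, and the values and codes of $G$, are computable in $\mathrm{FP}^{\mathrm{PH}}$. Encoded as one nonnegative integer, they form a #PH function. So do the $2k$ counts that determine $C$. Writing all these numbers in disjoint blocks of binary digits gives one #PH function, which we evaluate with one #SAT query.

By linear programming, find a basic solution of $C=\sum_{y\in G}\mu_yc(y)$ with $\mu\ge0$. It has polynomial bit length and at most $k$ nonzero entries. Hence $\nu_y=\lfloor\mu_y\rfloor$ gives $\|\delta\|\le k$. Evaluate (8) by repeated doubling. By Definition 6, all intermediate sums have polynomial length. ∎

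### Proof of Proposition 3

*(1. The conversation.)* For a coalition $D$, orthogonality gives $\sum_w(w_D\cdot x_D)^2=n|D|\le n^2$. Fewer than 16 platforms therefore satisfy $|w_D\cdot x_D|>n/4$. A platform with $|w\cdot x|>n/2$ has this property for $D$ or for its complement. Both sides announce their platforms with this property, and then exchange their partial sums for the announced platforms.

*(2. The lower bound.)* It suffices to consider counts. Suppose that $q$ adaptive counts evaluate $F$. The counts made along a computation path form a collective condition $G$ of summary size at most $q\lceil\log(n+1)\rceil$. Any profile giving the same answers follows the same path.

At the end of each path, run the procedure of Theorem 1 for its condition $G$, including the final counts. Answer each call by the first eligible pair. There is $\kappa=(q\log n)^{O(1)}$ such that the combined procedure has at most $2^\kappa$ transcripts, and always $|H|,k\le\kappa$. We derive a contradiction from $\kappa=o(n^{1/3})$.

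For large $n$, Hoeffding's inequality shows that at least half of all profiles have $F=1$. Some transcript is therefore shared by a set $X$ of at least $2^{n-\kappa-1}$ such profiles. They share $G$, its value, the counting form and the code sum.

Let $\mu\in[-1,1]^n$ be the mean of $X$. A random sign with mean $t$ has entropy at most $1-t^2/2$. Subadditivity of entropy gives $\|\mu\|_2^2\le2(\kappa+1)$. Hence

$$I=\{i:|\mu_i|\le1/10\}$$

omits only $O(\kappa)$ agents. Every $i\in I$ lies outside $H$ and has $T_i=\{-1,1\}$.

Let $L$ be the matrix with columns $c_i(1)-c_i(-1)$ for $i\in I$, and let $V\subseteq\mathbb R^I$ be its row space. For each platform $w$, linear programming duality gives

$$\max\{w_I\cdot\zeta:L\zeta=0,\ \|\zeta\|\le1\}=\min_{h\in V}\|w_I-h\|_1. \tag{9}$$

A minimiser has $\|h\|_1\le2n$. By (Au), there are $h_1,\dots,h_k\in V$ with $\|h_j\|_1\le n$ of which every such $h$ is a combination with coefficients in $[-2,2]$.

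Let $I'$ consist of the $i\in I$ with $\sum_j|h_j(i)|\le100k$. This discards at most $n/100$ agents, and each restriction $(h_j)_{I'}$ has squared Euclidean norm at most $100kn$. Averaging over the platforms and using orthogonality, we find $w$ with

$$\sum_j|w_{I'}\cdot(h_j)_{I'}|\le10k\sqrt{kn}.$$

Since $\|w_I-h\|_1\ge w_{I'}\cdot(w_{I'}-h_{I'})$, the value in (9) is at least

$$|I'|-20k\sqrt{kn}\ge0.99n-o(n).$$

Extend a maximiser $\zeta$ by zeros. Then $\mu+0.9\zeta$ lies in $[-1,1]^n$ and equals $\mu$ outside $I$. Viewed as a vector of expected states, it has the same expected code sum as $X$. Its scalar product with $w$ is at least $0.89n-o(n)$.

Apply (SF) to the sets $\{(c_i(a),w_ia):a\in T_i\}$ for $i\notin H$. This gives an assignment to the outsiders whose code sum and scalar product are within $2(k+1)\le4k$ of their expectations. By (2), the committee can complete it to a profile $y$ with the same value of $G$ as the profiles in $X$.

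The original procedure answers 1 on $y$. But $w\cdot y\ge0.89n-o(n)>n/2$, so $F(y)=0$, a contradiction. Thus $\kappa=\Omega(n^{1/3})$ and $q=n^{\Omega(1)}$. ∎

## List of Symbols and Abbreviations

| Symbol | Meaning |
|---|---|
| SOLP | Social Logic Programming |
| $F$, $s$ | A collective condition and a bound on its summary size |
| $\lambda$ | $\lceil\log(n\lvert\Sigma\rvert)\rceil$ |
| $\approx$ | Equivalence of assignments to a coalition |
| $H$, $\Pi(\delta)$ | The committee and its ledger states |
| $T_i$, $c_i$ | The possible states of agent $i$ and their codes |
| $c(y)$ | The sum of the outsiders' codes |
| $b_i(\sigma)$ | The reaction of agent $i$ to the value $\sigma$ |
| PH | The polynomial hierarchy |
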